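\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{times,booktabs,amsmath,amsthm,amsfonts,tikz}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Short hardness proofs for chore division on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores lie on the vertices of a graph, and all of them must be handed out in connected bundles. The disutility of a bundle is either the sum or the maximum of the disutilities of its chores. Bouveret, Cechl\'arov\'a and Lesca showed that the existence of a fair allocation is \NP-hard to decide on paths and, for some criteria, on stars. We prove this by simpler reductions, each starting directly from a textbook problem. For paths, one reduction from \textsc{Vertex Cover} treats proportionality, envy-freeness and equitability, under both aggregations and for every fixed approximation factor. For stars, reductions with only two kinds of agents treat envy-freeness under both aggregations and equitability under the additive one. We also give a short hardness proof for maximum-based envy-freeness on complete graphs.
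\end{abstract}

\section{Introduction}

Unpleasant work has to be shared just as valuable goods do, and it often comes with a geography. Think of crews clearing a road after a snowstorm. They may disagree about which sections are troublesome, but every section must be cleared and each crew should work on a single stretch. Or think of a pumping station with several pipelines leaving it, where only the team in charge of the station can move from one pipeline to another.

Such situations are described by a graph on the chores, in which every agent's share must be connected. The road gives a path and the pumping station gives a star. Fair division is computationally hard already on these two graphs, and the purpose of this paper is to make the reasons easy to see.

\paragraph{Related work}

Connected division of goods on a graph was introduced by \citet{BCEIP}, who proved hardness on paths by a reduction from exact cover and on stars by one from independent set. The model for chores and the hardness results reproved here are due to \citet{BCL}; we refer throughout to the arXiv version of their paper. Three of their four reductions start from \textsc{(2,2)-e3-sat}, the restriction of \textsc{3-sat} in which every literal occurs exactly twice. The fourth starts from a variant of \textsc{Partition}. We keep their device of adding many dummy agents, so that fairness on a path forces all disutilities to be zero. We also keep their idea of encoding a subset sum in the central bundle of a star.

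An allocation of chores with zero disutility corresponds to an allocation of goods in which every item goes to somebody who wants it. \citet{MSVV} and \citet{KRS} prove that the latter is hard to find on a path, again from restricted versions of satisfiability, and with additional sparsity guarantees. \citet{Arkin} study related covering problems with colored objects on a line. The construction closest to ours is that of \citet[Theorem~3.3]{IP}, for Pareto-optimal allocations of goods on a union of disjoint paths. Like the path reduction of \citet{BCEIP}, it has a block of items for each set of an exact cover instance, an agent for each element, and some agents who can take any one block. We apply this gadget to the incidence lists of a graph, which removes the counting argument, and we let the dummy agents take the chores that join the blocks into one path.

Our proof for envy-freeness on stars borrows a principle from house allocation: an agent who dislikes her house is free of envy only if all the houses she likes are vacant. It is used by \citet{KMS} and by \citet{MMS}; in the latter paper one also finds edge agents who like the houses of their two endpoints. For us, the central bundle plays the role of the vacant houses. Finally, \textsc{Set Splitting} has been used for envy-free division of chores with additive disutilities by \citet{BSV} and \citet{HKWX}.

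\paragraph{Our contribution}

The main result of \citet{BCL} is hardness on paths and stars. We prove it in the following form.
\begin{itemize}
\item On a path, the existence of a proportional, of an envy-free and of an equitable allocation is \NP-complete under both aggregations. The problems remain \NP-hard when fairness is relaxed by any fixed factor $c\ge1$. In the maximum-based case, disutilities $0$ and $1$ suffice.
\item On a star, the existence of an envy-free allocation is \NP-complete under both aggregations, and that of an equitable allocation is \NP-complete under the additive one.
\end{itemize}
We also treat complete graphs, so every hardness entry in their Table~1 receives a proof. We do not revisit their polynomial algorithms.

The only results we import are the \NP-completeness of four textbook problems, so the hardness of bounded-occurrence satisfiability is no longer needed. There are no variable or clause gadgets. The proof for paths comes down to the remark that one agent cannot take both ends of an edge. The proof for envy-freeness on stars comes down to the size of the central bundle. It also covers the maximum-based case, which is listed in their table but is not proved in that version. On complete graphs, one use of the pigeonhole principle replaces three inductions.

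Section~\ref{sec:model} gives the definitions. Sections~\ref{sec:complete}, \ref{sec:paths} and~\ref{sec:stars} treat complete graphs, paths and stars, and can be read independently. Table~\ref{tab:overview} compares the reductions, and Section~\ref{sec:conclusion} concludes.

\begin{table}[ht]
\centering\small
\begin{tabular}{llclc}
\toprule
 & \multicolumn{2}{c}{\citet{BCL}} & \multicolumn{2}{c}{this paper}\\
 & source & kinds & source & kinds\\
\midrule
complete, envy-freeness (max.) & \textsc{(2,2)-e3-sat} & 4 & \textsc{Set Splitting} & 2\\
path, all criteria & \textsc{(2,2)-e3-sat} & 4 & \textsc{Vertex Cover} & 3\\
star, envy-freeness & \textsc{(2,2)-e3-sat} & 5 & \textsc{Clique} & 2\\
star, equitability (additive) & paired \textsc{Partition} & 3 & \textsc{Partition} & 2\\
\bottomrule
\end{tabular}
\caption{The source problem and the number of kinds of agents in each reduction.}\label{tab:overview}
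\end{table}

\section{Model}\label{sec:model}

An instance of \textsc{Connected Chore Division} (\textsc{CCD}) consists of a set $N$ of $n$ agents, a graph $G=(V,E)$ whose $m$ vertices are the chores, and a disutility function $u_i:V\to\mathbb{Q}_{\ge0}$ for each agent $i$. For a bundle $X\subseteq V$ we put $u_i(X)=\sum_{v\in X}u_i(v)$ in the \emph{additive} case and $u_i(X)=\max_{v\in X}u_i(v)$ in the \emph{maximum-based} case. We say that $X$ \emph{costs} agent $i$ this amount. The empty bundle costs $0$ and counts as connected. Disutilities are \emph{normalized}, that is, $u_i(V)=1$ for every $i$. A maximum-based instance is \emph{binary} if every $u_i(v)$ is $0$ or $1$.

An \emph{allocation} $\pi$ gives each agent $i$ a connected bundle $\pi(i)$, so that every chore lies in exactly one bundle. (These are the \emph{valid} allocations of \citealp{BCL}; we consider no others.) For $c\ge1$, it is
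\begin{itemize}\itemsep0pt
\item \emph{$c$-proportional} if $u_i(\pi(i))\le c/n$ for all $i$;
\item \emph{$c$-envy-free} if $u_i(\pi(i))\le c\cdot u_i(\pi(j))$ for all $i,j$;
\item \emph{$c$-equitable} if $u_i(\pi(i))\le c\cdot u_j(\pi(j))$ for all $i,j$.
\end{itemize}
For $c=1$ we omit $c$ and call the existence problems \textsc{Prop-CCD}, \textsc{EF-CCD} and \textsc{EQ-CCD}, with the prefix \textsc{Add} or \textsc{Max} for the aggregation. They lie in \NP, an allocation being the certificate, so only hardness needs proof.

Multiplying one agent's disutilities by a positive number does not affect envy-freeness. In Theorems~\ref{thm:complete} and~\ref{thm:starEF} we therefore use integer disutilities, to be normalized afterwards. This is possible because each agent there has a chore of positive cost.

We use the \NP-completeness of the following problems \citep{GJ}. The side conditions exclude only trivial instances, and all graphs are simple.
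\begin{itemize}\itemsep0pt
\item \textsc{Set Splitting}. Given a family $\mathcal S$ of at least two subsets of a finite set $X$, can $X$ be partitioned into two parts that both meet every $S\in\mathcal S$?
\item \textsc{Vertex Cover}. Given a graph $H=(W,F)$ with $F\ne\emptyset$ and an integer $1\le k\le|W|$, is there a set of at most $k$ vertices that meets every edge?
\item \textsc{Clique}. Given a graph $H=(W,F)$ and an integer $2\le k\le|W|$ with $|F|\ge\binom k2$, are there $k$ pairwise adjacent vertices?
\item \textsc{Partition}. Given positive integers $a_1,\dots,a_p$ with sum $2T$, is there $I\subseteq\{1,\dots,p\}$ with $\sum_{i\in I}a_i=T$?
\end{itemize}

\section{Complete graphs}\label{sec:complete}

On a complete graph every bundle is connected. The additive problems are well known to contain \textsc{Partition}: if two agents both have disutility $a_i/(2T)$ for the $i$th chore, each of the three criteria says that both bundles cost $1/2$. The remaining hard case is the following.

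\begin{theorem}\label{thm:complete}
On complete graphs, \textsc{Max-EF-CCD} is \NP-complete.
\end{theorem}

\begin{proof}
Let $(X,\mathcal S)$ be an instance of \textsc{Set Splitting}. The chores are the elements of $X$ and one chore $y_S$ for each $S\in\mathcal S$. The agents are $g_1$, $g_2$ and one agent $b_S$ for each $S\in\mathcal S$. Chore $y_S$ costs $1$ to $b_S$ and $2$ to everybody else. An element $x\in X$ costs $1$ to each $b_S$ with $x\in S$ and $0$ to everybody else.

If a partition $(X_1,X_2)$ splits $\mathcal S$, give $X_1$ to $g_1$, $X_2$ to $g_2$, and $y_S$ to $b_S$. Agents $g_1$ and $g_2$ have disutility $0$. Agent $b_S$ has disutility $1$, and every bundle costs her at least $1$. So there is no envy.

Conversely, let $\pi$ be envy-free. There are more agents than chores $y_S$, so some bundle is contained in $X$ and costs everybody at most $1$. Hence nobody holds a chore that costs her $2$, and each $y_S$ is held by $b_S$. Now $b_S$ has positive disutility, so $\pi(g_1)$ and $\pi(g_2)$ both have positive cost for her. They are subsets of $X$, so both meet $S$. Thus $\pi(g_1)$ and $X\setminus\pi(g_1)$ split $\mathcal S$.
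\end{proof}

\section{Paths}\label{sec:paths}

Fix $c\ge1$, and let $H=(W,F)$ and $k$ form an instance of \textsc{Vertex Cover}. We build an instance $\I$ whose path consists of the incidence lists of $H$, written one after another. For each $v\in W$ in turn, it has a \emph{separator} $s_v$ followed by the \emph{block} of $v$, which has one chore $(v,e)$ for each edge $e$ at $v$. Thus $m=|W|+2|F|$. See Figure~\ref{fig:path}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.7cm,
  sep/.style={draw,circle,minimum size=8mm},
  inc/.style={draw,minimum height=8mm}]
\node[sep] (n0) at (0,0) {$s_v$};
\node[inc] (n1) at (1,0) {$(v,e)$};
\node[sep] (n2) at (2,0) {$s_w$};
\node[inc] (n3) at (3,0) {$(w,e)$};
\node[inc] (n4) at (4,0) {$(w,f)$};
\node[sep] (n5) at (5,0) {$s_x$};
\node[inc] (n6) at (6,0) {$(x,f)$};
\draw[very thick] (n0)--(n1) (n1)--(n2) (n2)--(n3) (n3)--(n4) (n4)--(n5) (n5)--(n6);
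\draw[dashed,rounded corners] (2.52,-0.55) rectangle (4.48,0.55);
\foreach \p in {0,2,5} \node at (\p,-0.9) {\small dummy};
\node at (1,-0.9) {$b_e$};
\node at (3.5,-0.9) {\small cover agent};
\node at (6,-0.9) {$b_f$};
\end{tikzpicture}
\caption{The path for the graph with edges $e=vw$ and $f=wx$, and the allocation given by the cover $\{w\}$.}\label{fig:path}
\end{figure}

Each agent is described by the chores she \emph{accepts}:
\begin{itemize}\itemsep0pt
\item for each edge $e=vw$, an \emph{edge agent} $b_e$ accepts $(v,e)$ and $(w,e)$;
\item $k$ \emph{cover agents} accept all chores except the separators;
\item $\lceil c\rceil m$ \emph{dummy agents} accept the separators.
\end{itemize}
An accepted chore costs $0$. If an agent rejects $r$ chores, each of them costs her $1/r$ in the additive case and $1$ in the maximum-based case. Since $F\ne\emptyset$, we have $1\le r\le m$ and $n>cm$. Hence $\I$ is normalized and every positive disutility is at least $1/m$. Call an allocation \emph{costless} if every agent accepts all the chores she holds.

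\begin{lemma}\label{lem:path}
$\I$ has a costless allocation if and only if $H$ has a vertex cover of size at most $k$.
\end{lemma}

\begin{proof}
Let $C$ be such a cover. Give the blocks of the vertices of $C$ to distinct cover agents, the separators to distinct dummy agents, and each remaining chore $(v,e)$ to $b_e$. Every edge has an end in $C$, so $b_e$ gets at most one chore. This is a costless allocation.

Conversely, take a costless allocation. The bundle of a cover agent or of an edge agent is connected and contains no separator, so it lies within one block. Therefore the set $C$ of vertices whose blocks meet the bundle of a cover agent has size at most $k$. For an edge $e=vw$, agent $b_e$ cannot hold both $(v,e)$ and $(w,e)$. One of them is thus held by a cover agent, so $v\in C$ or $w\in C$.
\end{proof}

\begin{theorem}\label{thm:path}
Fix $c\ge1$ and either aggregation. On paths, it is \NP-hard to decide whether a $c$-proportional allocation exists, and the same holds for $c$-envy-free and for $c$-equitable allocations. In the maximum-based case this is true for binary instances. In particular, \textsc{Prop-CCD}, \textsc{EF-CCD} and \textsc{EQ-CCD} are \NP-complete on paths under both aggregations.
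\end{theorem}

\begin{proof}
A costless allocation of $\I$ satisfies all three criteria. In any other allocation, some agent has disutility at least $1/m>c/n$, and some other agent has an empty bundle because $n>m$. So all three criteria fail. As $\I$ is built in polynomial time, Lemma~\ref{lem:path} completes the proof.
\end{proof}

\section{Stars}\label{sec:stars}

We write $z$ for the center of the star, and call the agent who holds it, and her bundle, \emph{central}. Every set containing $z$ is connected. Every non-central bundle is empty or a single leaf.

\begin{theorem}\label{thm:starEF}
On stars, \textsc{Add-EF-CCD} and \textsc{Max-EF-CCD} are \NP-complete.
\end{theorem}

\begin{proof}
Let $H=(W,F)$ and $k$ form an instance of \textsc{Clique}, and put $K=\binom k2$. The leaves of the star are the vertices of $H$, the edges of $H$, and a set $D$ of $K$ further chores. The agents are as follows.
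\begin{itemize}\itemsep0pt
\item For each edge $e=vw$ there is an \emph{edge agent} $b_e$. The leaves $e$, $v$ and $w$ cost her $0$, the other leaves cost her $1$, and $z$ costs her $2$.
\item There are $|W|-k+1$ \emph{porters}. The chores of $D$ cost them $1$ and all other chores cost them $0$.
\end{itemize}
Note that $n>|F|\ge K$ and $m-(n-1)=1+K+k$. The argument is the same for both aggregations.

Suppose that $H$ has a clique on $k$ vertices. One porter takes $z$ together with the vertices and edges of the clique. The other porters take the other vertices, one each. The agents of the $K$ clique edges take the chores of $D$, one each, and every other agent $b_e$ takes $e$. Only the agents of clique edges have positive disutility, namely $1$. Every bundle costs such an agent at least $1$, because no bundle is empty and her three chores of cost $0$ lie in the bundle containing $z$. So there is no envy.

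Conversely, take an envy-free allocation. The central agent is a porter, since $z$ costs an edge agent $2$ while every non-central bundle costs her at most $1$. No porter holds a chore of $D$, since $n>K$ implies that some bundle avoids $D$ and so costs the porters $0$. Hence the chores of $D$ are held by $K$ distinct edge agents. Let $F'$ be the set of their edges.

For $e\in F'$, agent $b_e$ has positive disutility, so no bundle costs her $0$. It follows that no bundle is empty, and that $e$ and both its ends lie in the central bundle. The central bundle therefore has exactly $m-(n-1)=1+K+k$ chores, and these include $z$, the $K$ edges of $F'$ and all their ends. So the $\binom k2$ edges of $F'$ have at most $k$ ends altogether, which means that they form a clique on $k$ vertices.
\end{proof}

For equitability, we let agents who regard all chores as equal fix the common disutility.

\begin{theorem}\label{thm:starEQ}
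On stars, \textsc{Add-EQ-CCD} is \NP-complete.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_p$, with sum $2T$, be an instance of \textsc{Partition}. The leaves are $v_1,\dots,v_p$, $w_1,\dots,w_p$ and $d$, so $m=2p+2\ge4$. There are $p+1$ \emph{uniform} agents, to whom every chore costs $1/m$, and one further agent $g$ with
\[
u_g(v_i)=\frac{a_i}{mT},\qquad u_g(w_i)=u_g(z)=0,\qquad u_g(d)=1-\frac2m .
\]
These disutilities are normalized, and $u_g(d)>1/m$.

If $\sum_{i\in I}a_i=T$, give $g$ the center, the leaves $v_i$ with $i\in I$ and the leaves $w_i$ with $i\notin I$. Give the other $p+1$ leaves to the uniform agents, one each. Everybody has disutility $1/m$.

Conversely, let $\pi$ be equitable. Some uniform agent is not central, so the common disutility is $0$ or $1/m$. It is not $0$, for then $g$ would hold all the chores and have disutility $1$. Hence $u_g(\pi(g))=1/m$. This forces $d\notin\pi(g)$, and the numbers $a_i$ with $v_i\in\pi(g)$ sum to $T$.
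\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}

We have derived the hardness results in the overview table of \citet{BCL} directly from four classical problems. Connectivity enters in a single way in each of the two main cases. On a path it confines an agent to one block, and on a star it confines every non-central agent to one leaf.

The proofs of Theorems~\ref{thm:complete} and~\ref{thm:starEF} give slightly more than stated. Their converse directions use envy-freeness only to compare a cost of at least $2$ with a cost of at most $1$, or a positive cost with $0$. Replacing the disutility $2$ by $\lceil c\rceil+1$ therefore shows that $c$-envy-freeness is \NP-hard in the same settings, for every fixed $c\ge1$.

Two questions are not answered by these arguments. The proof of Theorem~\ref{thm:starEQ} needs exact equality; what is the complexity of additive $c$-equitability on stars for $c>1$? And our cover agents accept many chores; is there an equally short reduction for paths that attains the sparsity bounds of \citet{KRS}?

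\end{document}
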